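# Optimal Error Dependence in Non-clairvoyant Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-machine non-clairvoyant scheduling with predicted job sizes, under the error measure $\nu$ of Im, Kumar, Montazer Qaem, and Purohit. Their randomized algorithm is $O(1/\epsilon)$-robust and has expected total completion time at most $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}\log\frac1\epsilon)\nu$. We give a deterministic $O(1/\sqrt\epsilon)$-robust algorithm of cost at most $(1+\epsilon)\mathrm{OPT}+O(1/\epsilon)\nu$. More precisely, we show that the best deterministic consistency at robustness $R$ and error coefficient $S$ is $1+(1+o(1))(1/R^2+2/S)$. We also obtain the optimal coefficient $O(1/\epsilon)$ when jobs arrive over time, even for total flow time if the machine has speed $1+\epsilon$.

**Key Words and Phrases:** Scheduling, predictions, error dependence, flow time

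## 1 INTRODUCTION

A scheduler that knows all job sizes minimizes total completion time by running the shortest job first. A *non-clairvoyant* scheduler learns a size only when the job ends. Its best competitive ratio is 2, attained by Round-Robin [11]. Purohit, Svitkina, and Kumar [12] asked how much of this loss can be recovered from untrusted predictions of the sizes. An algorithm is *$c$-consistent* if its ratio is at most $c$ under exact predictions, and *$R$-robust* if its ratio is always at most $R$.

Predictions are seldom exact, so one also needs a guarantee between these extremes. Im et al. [7] introduced an error measure $\nu$ for this purpose. Their main result is a randomized algorithm of expected cost at most

$$\min\Big\{O\big(\tfrac1\epsilon\big)\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+O\big(\tfrac1{\epsilon^3}\log\tfrac1\epsilon\big)\nu\Big\}.\tag{1}$$

They also proved that the coefficient of $\nu$ cannot be $O(1/\epsilon^{1-\gamma})$ for a fixed $\gamma>0$. They asked for a deterministic algorithm, a smaller coefficient, and an extension to arrival times. We answer all three questions.

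### 1.1 The Need for a Three-way Tradeoff

The deterministic tradeoff between consistency and robustness alone is now understood. Wei and Zhang [16] showed that consistency $1+\epsilon$ forces robustness $\Omega(\epsilon^{-1/2})$. After an intermediate improvement [3], this order was attained by Li, Christianson, and Li [9] and by Tu, Liu, and Shen [15]. Benomar and Perchet [4] found the exact frontier, on which $\epsilon\sim1/R^2$.

These results concern exact and arbitrary predictions. To our knowledge, the coefficient of $\nu$ in (1) has not been improved. Bounds in terms of $n$ times the $\ell_1$ error [3, 12], or the cost of inversions in the predicted order [10], do not improve it, since both quantities can be $\Omega(n)\nu$. We will see that robustness and tolerance to error each consume part of $\epsilon$, and that the two parts add.

### 1.2 Our Contributions

In the first two results, all jobs are available at time 0.

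1. We determine the least $\epsilon$ for which a deterministic algorithm can guarantee cost $\min\{R\cdot\mathrm{OPT},(1+\epsilon)\mathrm{OPT}+S\nu\}$. It is
$$\epsilon=\Big(1\pm O\big(\tfrac1R+\tfrac1S\big)\Big)\Big(\frac1{R^2}+\frac2S\Big).$$
In particular, $R=O(\epsilon^{-1/2})$ and $S=O(1/\epsilon)$ are achievable together, which improves both terms of (1). With $R=1/\epsilon$ we get $S=2/\epsilon+O(1)$, optimal for deterministic algorithms up to the additive constant. (Theorems 1 and 5)

2. Reference [7] also achieves constant robustness with high probability, with coefficient $O(\epsilon^{-2})$ and an extra charge for $O(\epsilon^{-3}\log n)$ jobs. We reduce these to $O(\epsilon^{-1})$ and $O(\epsilon^{-1}\log n)$. (Theorem 2)

3. With arrival times, we give a deterministic $O(1/\epsilon)$-robust algorithm of cost at most $(1+\epsilon)\mathrm{OPT}+O(1/\epsilon)\nu$. It comes from a $(1+\epsilon)$-speed algorithm whose total *flow time* exceeds the optimum by only $O(1/\epsilon)\nu$. In both results the order of the coefficient is optimal, even with randomization. (Theorems 3 and 4, Proposition 2)

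4. With arrival times, deterministic consistency $1+\epsilon$ forces robustness $\Omega(\epsilon^{-2/3})$. Thus the robustness in the first result cannot carry over. (Theorem 6)

Our algorithms do not estimate the error. They cut each job into its predicted part, the *head*, and whatever remains, the *tail*. Without arrivals, all tails together can be scheduled at cost $\nu$, so an $\epsilon$ share of the machine handles them. With arrivals this fails, because a long stream of tails may need the whole machine. We then let tails compete with heads. The main step shows that if many tails linger, then deleting the tails from an optimal schedule makes room to finish many more jobs, which certifies a large error.

### 1.3 Other Related Work

Several ingredients come from earlier work. Time sharing with Round-Robin is from [12]. Dell'Amico et al. [5] share the processor among jobs that outlive their estimates. Our robustness rule adapts the invariant of [4], and the first phase of our lower bound uses the adversary of [16] as extended in [4, 9]. Sampling a median in rounds is from [7]. Our priority rule for arrivals is an uncapped form of SRPT with Bounce, which Scully, Grosof, and Mitzenmacher [14] analyzed in the M/G/1 queue.

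Completion time with arrivals has been studied under other error measures [2, 10], and flow time under multiplicative errors [1, 6]. When all predictions are zero, Theorem 3 recovers the $(1+\epsilon)$-speed $O(1/\epsilon)$-competitive guarantee of Kalyanasundaram and Pruhs [8].

### 1.4 Roadmap

Section 2 sets up the problem. Sections 3 and 4 describe and analyze the algorithms for jobs available at time 0. Section 5 treats arrival times, and Section 6 proves the lower bounds.

## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Scheduling and Prediction Error

There are $n$ jobs and one preemptive machine, which may be shared among jobs. Job $j$ appears at time $r_j\ge0$ with a prediction $\hat p_j\ge0$. Its size $p_j>0$ is revealed at its completion time $C_j$. The cost is $\sum_jC_j$, and the total flow time is $\sum_j(C_j-r_j)$. Unless stated otherwise, all $r_j$ are 0.

Let $\mathrm{OPT}(q)$ be the optimal unit-speed cost for the size vector $q$, and let $\mathrm{OPT}=\mathrm{OPT}(p)$. Let $p^+$ and $p^-$ be the coordinatewise maximum and minimum of $p$ and $\hat p$.

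**Definition 1 (Prediction Error).** $\nu=\mathrm{OPT}(p^+)-\mathrm{OPT}(p^-)$.

Without arrivals this is the measure of [7]. With arrivals it keeps the two properties required there, because $\mathrm{OPT}(\cdot)$ is monotone: correcting a prediction cannot increase $\nu$, and $|\mathrm{OPT}(\hat p)-\mathrm{OPT}|\le\nu$.

The *head* of job $j$ has size $\hat p_j$, and its *tail* has size $x_j=\max\{p_j-\hat p_j,0\}$. Thus $p^+=\hat p+x$ and $p=p^-+x$. Our base algorithms allot every head its full size, even if the job ends earlier.

### 2.2 Properties of the Optimum

For nonnegative vectors, define

$$\Phi(q)=\sum_{i\le j}\min\{q_i,q_j\},\qquad \langle q,q'\rangle=\sum_{i,j}\min\{q_i,q'_j\},\qquad N_q(a)=|\{j:q_j>a\}|.$$

Without arrivals, $\mathrm{OPT}(q)=\Phi(q)$ [11].

**Proposition 1.**

(i) *$\Phi$ is monotone, and $\Phi(q+q')\ge\Phi(q)+\Phi(q')$.*

(ii) *$\langle q,q\rangle=2\Phi(q)-\sum_jq_j$, and $\langle q,q'\rangle=\int_0^\infty N_qN_{q'}\le2\sqrt{\Phi(q)\Phi(q')}$.*

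(iii) *For any arrival times, Round-Robin at speed $s$ on sizes $q$ has total flow time at most $2\Phi(q)/s$.*

*Proof.* Part (i) and the identities in (ii) hold term by term. The inequality in (ii) is Cauchy–Schwarz. For (iii), job $j$ receives at most $\min\{q_i,q_j\}$ work while $i$ is present. □

We also use the following classical fact [13]: at every time, Shortest Remaining Processing Time (SRPT) has no more unfinished jobs than any other schedule of the same instance.

## 3 ALGORITHMS

### 3.1 Separating Heads from Tails

> **Algorithm 1: Split($\lambda$)**, for $0<\lambda\le1$
>
> 1. At speed $1/(1+\lambda)$, process the heads in nondecreasing order of size.
> 2. Concurrently, at speed $\lambda/(1+\lambda)$, run Round-Robin on the unfinished jobs whose heads have ended.

The next two algorithms interleave Split with other work. To *follow* Split is to advance a private simulation of it. Simulated work on unfinished jobs is executed, and all other simulated time is skipped. The simulation is always possible. An unfinished job has received at least as much real work as simulated work, so it is unfinished in the simulation too, and the size of a finished job is known.

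### 3.2 Main Algorithm

The main algorithm mixes following with Round-Robin on all unfinished jobs, and never idles. Let $f_j(t)$ and $\delta_j(t)$ be the work that job $j$ has received in these two ways by time $t$. A unit of work performed while $a$ jobs are unfinished contributes $a$ to the cost. Let $K(t)$ be the cost contributed so far by following, and put

$$\Psi(t)=K(t)-R\,\Phi(f(t)).$$

> **Algorithm 2: Guarded Split($R,\lambda$)**, for $R>2$
>
> Follow Split($\lambda$), mixing in just enough Round-Robin to maintain
> $$(R-2)\,\Phi(\delta(t))=\max_{s\le t}\Psi(s).\tag{2}$$

This rule is well defined. With $a$ unfinished jobs, a unit of Round-Robin work raises $\Phi(\delta)$ by $(a+1)/2$ and leaves $\Psi$ unchanged. Whenever following would raise the right side of (2), we therefore divide the machine so that both sides grow equally. At other times we only follow. All rates are piecewise constant.

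### 3.3 A Sampling Variant

> **Algorithm 3: Sampled Split($\lambda$)**, for $n\ge2$
>
> Let $s=\lceil54\ln n\rceil$. While the number $n_k$ of unfinished jobs exceeds $s/\lambda$, run round $k$:
>
> 1. Draw $s$ unfinished jobs uniformly and independently. Find the $\lceil s/2\rceil$-th smallest of their original sizes, $m_k$.
> 2. Follow Split($\lambda$) for time $2m_kn_k$, or until all jobs end.
> 3. If more than $5n_k/6$ jobs remain, give each up to $m_k$ more work.
>
> Finish the remaining set $Z$ of jobs by Round-Robin.

In step 1 we raise a level $a$ from zero, giving each sampled job up to $a$ new work, until $\lceil s/2\rceil$ draws are known to have size at most $a$. This stops at $a=m_k$ and takes time at most $sm_k$.

## 4 ANALYSIS

Let $\mathcal E$ be the cost of Split($\lambda$) minus $\mathrm{OPT}$.

**Lemma 1.** $\mathcal E\le\lambda\,\mathrm{OPT}+(2/\lambda+1)\nu$.

*Proof.* The ending times of the heads sum to $(1+\lambda)\Phi(\hat p)$. By Proposition 1(iii), the tails add at most $2(1+1/\lambda)\Phi(x)$. Proposition 1(i) gives $\Phi(x)\le\Phi(p^+)-\Phi(\hat p)\le\nu$, and also

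$$\Phi(\hat p)+\Phi(x)\le\Phi(p^+)=\nu+\Phi(p^-)\le\nu+\mathrm{OPT}-\Phi(x).$$

Hence the cost is at most $(1+\lambda)(\mathrm{OPT}+\nu)+(2/\lambda-2\lambda)\Phi(x)$. Substituting $\Phi(x)\le\nu$ proves the lemma. □

Let $d(j,i)\le p_j$ be the actual work that Split performs on $j$ by the time it completes $i$. Then $\sum_{i,j}d(j,i)\le\mathrm{OPT}+\mathcal E$. In an algorithm that follows Split, $f_j\le d(j,i)$ as long as $i$ is unfinished. Write $(a)_+=\max\{a,0\}$.

**Lemma 2.** $\sum_{i,j}(d(j,i)-p_i)_+\le\mathcal E$.

*Proof.* Diagonal terms vanish. Consider distinct jobs with $p_i\le p_j$. We have $(d(i,j)-p_j)_+=0$. One of the two jobs finishes first, so $d(i,j)+d(j,i)\ge p_i$, and therefore $(d(j,i)-p_i)_+\le d(i,j)+d(j,i)-p_i$. Summed over all pairs, the right sides total at most $\mathcal E$. □

### 4.1 Robustness

**Lemma 3.** *Algorithm 2 costs at most $R\cdot\mathrm{OPT}$.*

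*Proof.* At the end, $f+\delta=p$. Round-Robin has contributed $\langle\delta,\delta\rangle\le2\Phi(\delta)$. By (2), following has contributed $K\le R\Phi(f)+(R-2)\Phi(\delta)$. The total is at most $R(\Phi(f)+\Phi(\delta))\le R\Phi(p)$. □

### 4.2 Consistency and Error Dependence

**Lemma 4.** *Algorithm 2 costs at most $\big(1+\frac1{R(R-2)}\big)\mathrm{OPT}+\frac{R-1}{R-2}\mathcal E$.*

*Proof.* Consider distinct jobs $i,j$, where Split completes $i$ no later than $j$. In Algorithm 2, job $i$ delays $j$ by at most $p_i=d(i,j)$. Job $j$ delays $i$ by at most $d(j,i)+\min\{\delta_i,\delta_j\}$, with $\delta$ taken at the end. So the cost is at most $\mathrm{OPT}+\mathcal E+\Phi(\delta)$.

At any time $t$, Lemma 2 and Proposition 1(ii) give

$$K(t)\le\sum_{i,j}\min\{f_j(t),d(j,i)\}\le\langle f(t),p\rangle+\mathcal E\le2\sqrt{\Phi(f(t))\,\mathrm{OPT}}+\mathcal E.$$

The square-root term is at most $R\Phi(f(t))+\mathrm{OPT}/R$. Thus $\Psi(t)\le\mathrm{OPT}/R+\mathcal E$, and (2) yields $\Phi(\delta)\le(\mathrm{OPT}/R+\mathcal E)/(R-2)$. □

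**Theorem 1.** *Let $R\ge3$, $S\ge6$, and $\kappa=\frac{R-1}{R-2}$. There is a deterministic algorithm of cost at most*

$$\min\Big\{R\cdot\mathrm{OPT},\ \Big(1+\frac1{R(R-2)}+\frac{2\kappa^2}{S-\kappa}\Big)\mathrm{OPT}+S\nu\Big\}.$$

*Proof.* Take $\lambda=2\kappa/(S-\kappa)$. Then $\lambda\le1$ and $\kappa(2/\lambda+1)=S$. Apply Lemmas 1, 3, and 4. □

### 4.3 Constant Robustness with High Probability

**Theorem 2.** *For $0<\epsilon\le1$ and $\lambda=\epsilon/67$, with probability at least $1-2/n^2$, Algorithm 3 costs at most*

$$\min\{242\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+2\,\mathrm{OPT}(Z)+O(1/\epsilon)\nu\}.$$

*Here $|Z|=O(\epsilon^{-1}\log n)$, and $\mathrm{OPT}(Z)$ is the optimum for the jobs of $Z$ alone.*

*Proof.* Call round $k$ *good* if at least a third of its $n_k$ jobs have size at most $m_k$, and at least a third have size at least $m_k$. A round fails to be good only if at least half the draws land in the lowest third, or at least half in the highest third. By Hoeffding's inequality, this has probability at most $2e^{-s/18}\le2/n^3$. Every round finishes a job, so all rounds are good with probability at least $1-2/n^2$. Assume they are.

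Then $n_{k+1}\le5n_k/6$, and $m_k>a$ implies $n_k\le3N_p(a)$. Summing a geometric series for each $a$,

$$\sum_km_kn_k^2=\int_0^\infty\sum_{k:m_k>a}n_k^2\,da\le30\int_0^\infty N_p^2\le60\,\mathrm{OPT}.$$

Round $k$ costs at most $4m_kn_k^2$, and the final Round-Robin costs at most $2\,\mathrm{OPT}(Z)$. This gives the first bound.

For the second bound, step 1 costs at most $\lambda\sum_km_kn_k^2\le60\lambda\,\mathrm{OPT}$ in total. Step 2 costs at most $\sum_{i,j}d(j,i)\le\mathrm{OPT}+\mathcal E$ in total.

Suppose step 3 is executed in round $k$, at cost at most $m_kn_k^2$. Then at least $n_k/6$ jobs $i$ with $p_i\le m_k$ survived step 2. For each of them, step 2 raised $\sum_j(f_j-p_i)_+$ by at least $2m_kn_k-n_kp_i\ge m_kn_k$. By Lemma 2, all such increases total at most $\mathcal E$. So step 3 costs at most $6\mathcal E$ overall.

The cost is therefore at most $(1+60\lambda)\mathrm{OPT}+7\mathcal E+2\,\mathrm{OPT}(Z)$. Lemma 1 completes the proof. □

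## 5 JOBS WITH ARRIVAL TIMES

### 5.1 Algorithm

Fix $0<\epsilon\le1$. We divide a machine of speed $1+2\epsilon$ into a *main processor* of speed $1+\epsilon$ and a *side processor* of speed $\epsilon$.

Let $c_j$ be the time at which the head of $j$ ends, with $c_j=r_j$ if $\hat p_j=0$. Let $A(t)=\{j:r_j\le t<c_j\}$, and let $B(t)$ consist of the jobs with $c_j\le t$ whose tails are unfinished. The jobs in these two sets are *present*. The *rank* of $j\in A(t)$ is its remaining head size. The rank of $j\in B(t)$ is the work $y_j(t)$ that its tail has received from the main processor. Ranks change continuously.

> **Algorithm 4: Bounce and Share($\epsilon$)**
>
> 1. If a job of $A(t)$ has the minimum rank among present jobs, the main processor serves one such job. Otherwise it is shared equally among the jobs of minimum rank.
> 2. The side processor runs Round-Robin on $B(t)$.

A tail ends when its work from the two processors totals $x_j$. Rates change only when a job arrives, a head or tail ends, or the tails being served catch up with another rank. This happens finitely often.

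**Theorem 3.** *Algorithm 4 has total flow time at most $F^*+O(1/\epsilon)\nu$, where $F^*$ is the optimal total flow time at unit speed.*

The flow time is at most $\int|A|+\int|B|$. After some preparation, we bound the two integrals separately. For a vector $q$ and a job set $I$, we write $q(I)=\sum_{i\in I}q_i$.

### 5.2 Two Ways to Charge the Error

Fix an optimal unit-speed schedule $\mathcal O$ for $p^+$, viewed as processing each head before its tail. Let $C_j^*$ be its completion times and $U(t)$ its set of released, unfinished jobs. Then $\int|U|\le F^*+\nu$. We use two further quantities:

- $X_j$ is the total tail work, on all jobs, that $\mathcal O$ performs during $[r_j,C_j^*]$. Note that $X_j\ge x_j$.
- $\Delta(t)$ is $|U(t)|$ minus the number of released, unfinished jobs at time $t$ under unit-speed SRPT on $\hat p$.

**Lemma 5.** *We have $\sum_jX_j\le\nu$, $\Delta\ge0$, and $\int\Delta\le\nu$.*

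*Proof.* The optimality of SRPT at every time gives $\Delta\ge0$ and $\int\Delta=\mathrm{OPT}(p^+)-\mathrm{OPT}(\hat p)\le\nu$.

Now schedule only the heads, with preemptive priority in order of $C_j^*$. Let $P$ consist of $j$ and the jobs of higher priority. This schedule works on $P$ whenever it can, so by time $r_j$ it has done at least as much head work on $P$ as $\mathcal O$ has. Since $\mathcal O$ finishes $P$ by $C_j^*$, the remaining head work of $P$, released or not, is at most $C_j^*-r_j-X_j$. Hence the head of $j$ ends by $C_j^*-X_j$. Summing over $j$ gives $\sum_jX_j\le\mathrm{OPT}(p^+)-\mathrm{OPT}(\hat p)\le\nu$. □

Suppose some job present at time $t$ has rank at most $\theta$, where $\theta>0$. The *window* of $(t,\theta)$ is the longest interval $[\sigma,t]$ throughout which the minimum rank is at most $\theta$. Let $W$ be the set of jobs released in $[\sigma,t]$ with $\hat p_j\le\theta$.

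**Lemma 6.** *At most one job outside $W$ has rank at most $\theta$ at some time in the window. If this* carried *job exists, its remaining head at time $\sigma$ is exactly $\theta$. Throughout the window, the main processor is busy with $W$ and the carried job. It gives each of them at most $\theta$ head work and at most $\theta$ tail work.*

*Proof.* In the window, the main processor serves no job of rank above $\theta$, so such jobs keep their ranks. An exception must therefore be released before $\sigma$ and have rank at most $\theta$ at $\sigma$. At times arbitrarily shortly before $\sigma$, all ranks exceed $\theta$. So the exception's rank is falling and reaches $\theta$ at $\sigma$. Only the single head being served has a falling rank. The other claims follow from the definition of rank. □

### 5.3 Bounding the Heads

**Lemma 7.** *Let $0<\alpha_1\le\dots\le\alpha_k$ and $0\le\beta_1\le\dots\le\beta_m$. Suppose that $\sum_i\alpha_i\le\sum_i\beta_i$ and that, for every $\theta>0$,*

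$$\sum_{\alpha_i\le\theta}\alpha_i\le\theta+\sum_{\beta_i\le\theta}\beta_i.$$

*Then $k\le m$.*

*Proof.* Suppose $k>m$. If $\beta_i\le\alpha_{i+1}$ for all $i\le m$, the first hypothesis fails. Otherwise let $l$ be the first index with $\beta_l>\alpha_{l+1}$, and take $\theta=\alpha_{l+1}$. The right side of the display is at most $\alpha_2+\dots+\alpha_{l+1}$, which is less than the left side. □

Let $Y(t)=\{j:c_j\le t<c_j+2X_j/\epsilon\}$, whether or not these jobs have finished. By Lemma 5, $\int|Y|\le2\nu/\epsilon$.

**Lemma 8.** *At every time $t$, $|A(t)|\le|U(t)|+|Y(t)|$.*

*Proof.* We apply Lemma 7. The $\alpha$'s are the ranks in $A(t)$. The $\beta$'s are the numbers $\hat p_j$ for $j\in U(t)$, together with $y_j(t)$ for $j\in Y(t)$. We may assume $A(t)\neq\emptyset$ and $\theta\ge\alpha_1$. Take the window of $(t,\theta)$ and put $L=t-\sigma$. Let $\chi=1$ if there is a carried job, and $\chi=0$ otherwise.

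The head work performed in the window is exactly

$$\hat p(W)+\chi\theta-\sum_{\alpha_i\le\theta}\alpha_i.$$

Every tail that the main processor serves in the window has $c_j\ge\sigma$ and $y_j(t)\le\theta$. If such a job is not in $Y(t)$, then $x_j\le X_j\le\epsilon L/2$. Let $W'$ be the set of jobs in $W\setminus Y(t)$ whose tails are served by the main processor in the window. Its tail work in the window is then at most

$$\sum_{j\in Y(t):\,y_j(t)\le\theta}y_j(t)+x(W')+\epsilon L/2,$$

where the last term covers the carried job.

During $[\sigma,t]$, schedule $\mathcal O$ processes all heads of $W\setminus U(t)$. The tail work of $W'$ that it leaves until after $t$ is at most $X_i\le\epsilon L/2$, where $i$ is the member of $W'$ that it finishes last. Hence

$$\hat p(W\setminus U(t))+x(W')\le L+\epsilon L/2.$$

The main processor performs exactly $(1+\epsilon)L$ work in the window. Combining the three displays, the terms in $L$ cancel and leave

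$$\sum_{\alpha_i\le\theta}\alpha_i\le\chi\theta+\sum_{\beta_i\le\theta}\beta_i.$$

When $\theta$ exceeds every $p_j^+$, we have $\chi=0$. So both hypotheses of Lemma 7 hold. □

### 5.4 Bounding the Tails

Let $b(u)=|B(u)|$. A job of $B(u)$ is *behind* if, by time $u$, its tail has received less work from the algorithm than from $\mathcal O$. Otherwise it is *ahead*. For $j\in B(u)$, let

$$\phi_j(u)=\frac{|\{i\in B(u):i\text{ is behind and }c_i\ge c_j\}|}{b(u)}.$$

Call $j\in B(t)$ *steady* at time $t$ if $\int_s^t\phi_j\ge(t-s)/8$ for every $s\in[c_j,t]$. Let $g(t)$ be the number of steady jobs. We first show that it suffices to count these.

**Lemma 9.** $\int b\le8\int g+8\nu/\epsilon$.

*Proof.* All integrals below are over times with $b>0$. Let $a(u)$ be the number of jobs that are ahead. For jobs $i,j$, possibly equal, let $v_{ij}$ be the side work that each receives while both are ahead.

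Suppose $v_{ij}>0$. At the infimum of these times, both jobs have been released, and $\mathcal O$ still has at least $v_{ij}$ of each tail to process. If $C_i^*\le C_j^*$, this work on $i$ is counted in $X_j$. Thus

$$\epsilon\int\frac{a^2}b=\sum_{i,j}v_{ij}\le2\sum_jX_j\le2\nu.\tag{3}$$

Counting pairs of jobs that are behind gives

$$\sum_{j\in B(u)}\phi_j(u)\ge\frac{(b-a)^2}{2b}\ge\frac b4-\frac{a^2}{2b}.\tag{4}$$

We now argue as in Riesz's rising sun lemma. Job $j$ is steady exactly when the function $t\mapsto\int_{c_j}^t(\phi_j-\frac18)$ equals its running maximum. That maximum grows only at such times, and at rate at most 1. So the total time for which $j$ is steady is at least $\int(\phi_j-\frac18)$, taken over its stay in $B$. Summing over $j$ and using (3) and (4) gives $\int g\ge\frac18\int b-\nu/\epsilon$. □

Call $j\in B(t)$ *old* if $t-c_j\ge192x_j/\epsilon$. By Lemma 5, jobs that are not old contribute at most $192\nu/\epsilon$ to $\int g$. We charge the steady old jobs to $\Delta$.

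Fix $t$. Write $U=U(t)$, and let $D$ be the set of jobs that $\mathcal O$ has completed by $t$. Let $w_i$ be the work that the main processor has given job $i$ by $t$. For $s\le t$, define

$$\operatorname{room}(s)=t-s-\hat p(\{i\in D:r_i\ge s\})\ge0.$$

The next lemma says that, at every $s$, either there is room after $s$ or jobs of $U$ with small heads are available before $s$.

**Lemma 10.** *Let $j$ be steady and old at time $t$. Let $\theta=y_j(t)$, and let $W$ be the set associated with the window of $(t,\theta)$. For every $s\le t$,*

$$\operatorname{room}(s)+w(\{i\in W\cap U:r_i<s\})\ge\epsilon(t-c_j)/16.$$

*Proof.* A tail of rank zero is served immediately, so $0<\theta\le x_j$. Also $\sigma\le c_j$, since $j$ has rank at most $\theta$ throughout $[c_j,t]$. Put $s'=\max\{s,c_j\}$. For $i\in W$, let $z_i$ be the side work that $i$ receives during $[s',t]$ while behind. Set $z_i=0$ for other jobs.

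Since $j$ is steady, during $[s',t]$ the side processor gives at least $\epsilon(t-s')/8$ work to jobs that are behind and have $c_i\ge c_j$. Each such job had rank zero in the window, so it lies in $W$ or is carried. During $[c_j,t]$, the carried job receives no more side work than $j$ does. Therefore

$$z(W)\ge\epsilon(t-s')/8-x_j.\tag{5}$$

Let $o_i$ be the work of $\mathcal O$ on $i$ by time $t$, and let $m_i$ be the main processor's work on $i$ before time $s$. If $z_i>0$, consider the supremum of the times up to $t$ at which $i$ is behind. By then $\mathcal O$ has processed the head of $i$ and at least as much of its tail as the algorithm has. So $o_i\ge\max\{\hat p_i,m_i\}+z_i$. The same inequality holds if $z_i=0$ and $i\in D$. Consequently,

$$o_i\ge z_i+\hat p_i\,\mathbf 1[i\in D]\qquad\text{if }r_i\ge s,$$

$$o_i\ge z_i+m_i-w_i\,\mathbf 1[i\in U]\qquad\text{if }i\in W\text{ and }r_i<s.$$

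Put $\sigma'=\min\{s,\sigma\}$. All these jobs are released at or after $\sigma'$, so their values $o_i$ sum to at most $t-\sigma'$. By Lemma 6, the values $m_i$ in the second group sum to at least $(1+\epsilon)(s-\sigma')-2\theta$. Adding the inequalities gives

$$\operatorname{room}(s)+w(\{i\in W\cap U:r_i<s\})\ge z(W)+\epsilon(s-\sigma')-2\theta.$$

We have $s-\sigma'\ge s'-c_j$. By (5), the right side is therefore at least $\epsilon(t-c_j)/8-3x_j$. This is at least $\epsilon(t-c_j)/16$, because $j$ is old. □

**Lemma 11.** *At most $768\Delta(t)/\epsilon$ jobs are both steady and old at time $t$.*

*Proof.* For an integer $l$, let class $l$ consist of the steady old jobs with $t-c_j\in[2^l,2^{l+1})$. Consider a nonempty class of $k_l$ jobs. Let $\theta_l$ be its smallest rank, and let $W_l$ be the set associated with the window of $(t,\theta_l)$.

Each member of the class received at least $\theta_l$ work from the main processor in the last $2^{l+1}$ time units. So $k_l\theta_l\le4\cdot2^l$. Since the members are old, $\theta_l\le\epsilon2^l/96$. It follows that

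$$h_l:=\Big\lfloor\frac{\epsilon2^l}{96\theta_l}\Big\rfloor\ge\frac{\epsilon2^l}{192\theta_l}\ge\frac{\epsilon k_l}{768}.$$

Go through the nonempty classes in increasing order. For class $l$, select the $h_l$ earliest released jobs of $W_l\cap U$ that are not yet selected, or all of them if there are fewer. Let $G_l$ be the set of all jobs selected up to and including class $l$, and let $G$ be the final set. A job of $W_l$ has $\hat p_i\le\theta_l$ and $w_i\le2\theta_l$. Summing geometric series gives

$$\hat p(G_l)\le\epsilon2^l/48,\qquad w(G_l)\le\epsilon2^l/24.$$

Lemma 10 at $s=t$ gives $w(W_l\cap U)\ge\epsilon2^l/16$. So the candidates never run out, and $|G|=\sum_lh_l$.

We claim that $\hat p(\{i\in G:r_i\ge s\})\le\operatorname{room}(s)$ for every $s\le t$. If this set is nonempty, let $l$ be the last class that selected one of its members. The set is contained in $G_l$. By the selection rule, so is every job of $W_l\cap U$ released before $s$. Lemma 10 now gives

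$$\operatorname{room}(s)\ge\epsilon2^l\big(\tfrac1{16}-\tfrac1{24}\big)=\epsilon2^l/48\ge\hat p(G_l),$$

which proves the claim.

Thus, for every $s\le t$, the heads of $D\cup G$ released in $[s,t]$ have total size at most $t-s$. A non-idling unit-speed schedule of these heads finishes by $t$, as one sees by taking $s$ to be the start of its last busy period. SRPT on $\hat p$ completes at least as many jobs by $t$. Hence $\Delta(t)\ge|G|\ge\epsilon\sum_lk_l/768$. □

*Proof of Theorem 3.* Lemma 8 gives $\int|A|\le F^*+\nu+2\nu/\epsilon$. Lemmas 5, 9, and 11 give $\int|B|\le8(192+768+1)\nu/\epsilon$. □

### 5.5 Removing the Extra Speed

**Theorem 4.** *For $0<\epsilon\le1$, there is a deterministic unit-speed algorithm for jobs with arrival times whose total completion time is at most*

$$\min\{O(1/\epsilon)\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+O(1/\epsilon)\nu\}.$$

*Proof.* On a machine of speed $1+3\epsilon$, execute separate simulations of Algorithm 4 and of Round-Robin at speed $\epsilon$. As in Section 3.1, each simulation has the information it needs. Every job finishes no later than in either simulation.

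By Theorem 3, the total completion time is at most $\mathrm{OPT}+O(1/\epsilon)\nu$. By Proposition 1(iii), it is also at most $\sum_jr_j+2\Phi(p)/\epsilon\le(1+2/\epsilon)\mathrm{OPT}$.

Stretch time by the factor $1+3\epsilon$. The resulting schedule is online, has unit speed, and respects arrivals. Its cost grows by the same factor. Finally, replace $\epsilon$ by $\epsilon/3$. □

## 6 LOWER BOUNDS

The first bound matches Theorem 1, including both leading constants.

**Theorem 5.** *Let $3\le R\le\infty$ and $S\ge6$. Suppose a deterministic algorithm costs at most $\min\{R\cdot\mathrm{OPT},(1+\epsilon)\mathrm{OPT}+S\nu\}$ on all instances without arrivals. Then*

$$\epsilon\ge\frac1{(R+1)^2}+\frac2S\Big(1-\frac6R-\frac{14}S\Big).$$

*Proof.* We may assume $\epsilon\le1$. Put $\mu=1/(R+1)$ and $\beta=2/S$. Take $n$ large, $m=\lfloor\mu n\rfloor$, and $k=\lfloor\beta n\rfloor$. All $n$ predictions equal 1. The adversary *retires* a job by fixing its size, and no job completes before it retires. Simultaneous events are handled one at a time. Since the algorithm is deterministic, it repeats the same run on the resulting fixed instance.

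*First phase.* The first $m$ jobs to receive one unit retire with size 1. Let $e$ be the vector of work received by the other $n-m$ jobs at that moment, and let $E=\sum_je_j$. We claim that

$$\Phi(e)\ge m(m-1)/2.\tag{6}$$

This is trivial if $R=\infty$. Otherwise, consider the alternative instance in which the other jobs have sizes just above $e_j$. The algorithm pays at least $(n-m)(m+E)\ge Rm(m+E)$. The optimum is arbitrarily close to $m(m+1)/2+mE+\Phi(e)$. Robustness now gives (6).

*Second phase.* The adversary opens $k$ empty slots. A job that reaches one unit of work occupies an empty open slot if one exists. Otherwise it retires with size 1. The *load* of a slot is the work beyond the first unit that its occupant receives while the slot is open.

Whenever the total load of all slots reaches a new integer, the adversary closes an open slot of least load. Its occupant, if any, retires with size equal to its current work plus $1/n$. The algorithm must finish every job, and $n-m>k$, so all slots eventually close.

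*The error.* Let $\xi_i$ be the final load of the $i$-th slot to close. At that closure the total load is $i$, and every open slot has load at least $\xi_i$. So $\sum_l\min\{\xi_l,\xi_i\}\le i$. Also $\sum_i\xi_i=k$. Proposition 1(ii) gives $\Phi(\xi)\le k(k+3)/4$. Hence

$$\nu=\Phi(x)\le k^2/4+O(n),\qquad \mathrm{OPT}=n(n+1)/2+\nu.$$

*The cost.* Let $E_h$ be the sum of the $h$ smallest entries of $e$, with $E_h=0$ for $h\le0$. Then $\Phi(e)=\sum_{h=1}^{n-m}E_h$.

The $i$-th retirement occurs at time at least $i$. If $i>m+k$, some job has by then retired in the second phase without a slot, so every open slot is occupied. Suppose $c$ slots are closed. Then $i+k-c$ jobs have received their first unit, and the total load is at least $c$. The remaining jobs have received at least $E_{n-i-k}$ work. So this retirement occurs at time at least $i+k+E_{n-i-k}$. Summing over $i$, the cost is at least

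$$\frac{n(n+1)}2+k(n-m-k)+\Phi(e)-(2k+1)E.$$

Since $e_j\le1$, we have $E^2\le\langle e,e\rangle\le2\Phi(e)$. Put $a=\sqrt{2\Phi(e)}$, $a_0=\sqrt{m(m-1)}$, and $b=2k+1$. By (6), $a\ge a_0$, and so

$$\Phi(e)-(2k+1)E\ge a^2/2-ab\ge a_0^2/2-a_0b-b^2/2.$$

Compare the cost with $(1+\epsilon)\mathrm{OPT}+S\nu$, divide by $n^2/2$, and let $n\to\infty$. This gives

$$\mu^2+2\beta-6\mu\beta-6\beta^2\le\epsilon+(S+2)\beta^2/2.$$

Substituting $\beta=2/S$ and using $\mu\le1/R$ in the mixed term proves the theorem. □

Taking $R=\infty$ shows that every deterministic algorithm needs $S>2/\epsilon-15$ for small $\epsilon$. Randomization can save at most a constant factor in $S$. The proof is that of [7, Theorem 6], with the number of jobs retuned.

**Proposition 2.** *If a randomized algorithm always has expected cost at most $(1+\epsilon)\mathrm{OPT}+S\nu$, where $0<\epsilon\le1$, then $S\ge1/(8\epsilon)-O(1)$.*

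*Proof.* Predict size 1 for $n=\lceil1/(2\epsilon)\rceil$ jobs. A uniformly random job has size 2, and the others have size 1. Then $\nu=1$ and $\mathrm{OPT}=n(n+1)/2+1$.

Fix the random bits, and order the jobs by their completion on the all-ones instance. The long job and any job after it in this order delay each other by at least 2 in total, against 1 in the optimum. The expected excess cost is therefore at least $(n-1)/2$. Hence $S\ge(n-1)/2-\epsilon\,\mathrm{OPT}$. □

Stretching time as in Theorem 4 shows that the coefficient in Theorem 3 also has optimal order. Finally, we show that arrivals make robustness more expensive.

**Theorem 6.** *With arrival times, every deterministic $(1+\epsilon)$-consistent, $R$-robust algorithm for total completion time has $R=\Omega(\epsilon^{-2/3})$.*

*Proof.* Release $k=\lceil2R\rceil$ jobs of true and predicted size 1 at time 0. Let $1-a$ be the largest amount of work that one of them receives by time 1. If every size were instead just above the work received, the algorithm would pay at least $k$, while the optimum would be at most $1+ka$ in the limit. Hence $a\ge1/R-1/k\ge\alpha$, where $\alpha=1/(2R)$.

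Keep the sizes equal to 1 and append a stream, as in standard flow time lower bounds [11]. For $0\le i<M=\lceil R^{3/2}\rceil$, release a correctly predicted job of size $\alpha$ at time $1+i\alpha$. Let $T=M\alpha=\Theta(\sqrt R)$.

Every job needs at least $\alpha$ work after time 1. So at any time in $[1+i\alpha,1+(i+1)\alpha)$, the algorithm has completed at most $i$ jobs. A schedule that finishes one unit job and then serves the stream has completed $i+1$. By the optimality of SRPT at every time, the algorithm pays at least $\mathrm{OPT}+T$. Since $\mathrm{OPT}\le M(1+T)+k(k+T)=O(R^2)$, we get $\epsilon=\Omega(R^{-3/2})$. □

## 7 CONCLUSIONS AND FUTURE DIRECTIONS

At consistency $1+\epsilon$, the optimal coefficient of $\nu$ is $\Theta(1/\epsilon)$, with or without arrivals and with or without randomization. For deterministic algorithms without arrivals, we also determined its tradeoff with robustness up to lower-order terms. With arrivals, our bounds on deterministic robustness do not match: they are $\Omega(\epsilon^{-2/3})$ and $O(1/\epsilon)$. We also leave open the best leading constant of the error coefficient, both for randomized algorithms and with arrivals.
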